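# Optimal Scaling of Metropolis-Coupled MCMC on Product Targets without the Reset Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Metropolis-coupled Markov chain Monte Carlo with even–odd swaps, without assuming that the within-temperature chains equilibrate between swaps. For smooth i.i.d. product targets in dimension $d$, with one random-walk Metropolis step per temperature per sweep, we optimise the round trip rate over all temperature ladders as $d\to\infty$. The optimal spacing is set by the asymptotic variance of the log-density rather than its stationary variance. For the reversible algorithm, the best number of temperatures has order $d$ if cost is counted in sweeps, and order $d^{5/6}$ if it is counted in Metropolis steps. Every fixed swap acceptance rate below one, including 0.234, is asymptotically suboptimal. We also prove a non-asymptotic performance bound for general targets with reversible, positive within-temperature kernels having a spectral gap.

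## 1. Introduction

Metropolis-coupled Markov chain Monte Carlo (MCMCMC) [9], or parallel tempering, samples from a density proportional to $e^{g_d}$ with the help of the tempered distributions $\pi_\beta\propto e^{\beta g_d}$. Fix $\bar\beta\in(0,1)$ and a *ladder* $1=\beta_0>\dots>\beta_n=\bar\beta$, with spacings $\epsilon_k=\beta_k-\beta_{k+1}$. The algorithm stores a parity and a vector $\mathbf x=(\mathbf x_0,\dots,\mathbf x_n)$, whose stationary law is $\Pi=\bigotimes_k\pi_{\beta_k}$. One *sweep* has three steps.

1. For each $k<n$ of the current parity, swap $\mathbf x_k$ and $\mathbf x_{k+1}$ with probability $1\wedge w_k$, where $w_k=\exp\{\epsilon_k(g_d(\mathbf x_{k+1})-g_d(\mathbf x_k))\}$.
2. Update each $\mathbf x_k$ by a $\pi_{\beta_k}$-reversible kernel $P_{\beta_k}$.
3. Redraw the parity uniformly (the *reversible* scheme, $\theta=0$), or flip it (the *non-reversible* scheme of [16, 24], $\theta=1$).

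A value followed through the swaps is called a *replica*. Performance is usually measured by the stationary number of round trips between the ends of the ladder, per sweep and summed over all replicas. We write this rate as $1/R$.

Atchadé, Roberts and Rosenthal [3] showed that, for product targets, a swap acceptance rate of 0.234 maximises the one-step squared jumping distance. To draw long-run conclusions they supposed that each chain is *reset* to equilibrium between swaps. In their Section 5.2 they asked whether diffusion limits and optimal scalings exist without this assumption. The later scaling theory in [19, 20, 24] retains it.

We answer their question for random-walk Metropolis (RWM) moves on smooth product targets. Let $r_k=\frac12\mathbb E|1-w_k|$ be the rejection rate of the $k$th swap, and let $\Lambda=\sum_kr_k$. Let $v(\beta)$ be the asymptotic variance of $g_d$ along the chain $P_\beta$. Our results rest on the formula

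$$R\;\approx\;2(1-\theta)n+2\Lambda+\tfrac12\sum_k\epsilon_k^2\,v(\beta_k)\tag{1}$$

for fine, smoothly spaced ladders. The first two terms are what the reset model predicts. We call the third the *friction*. For RWM on such ladders it dominates the other two whenever $\sqrt d\ll n\ll d$.

Theorem 1 proves (1) as a non-asymptotic upper bound, with no product assumption. Theorem 2 shows that it is asymptotically exact for RWM on product targets, except that for $\theta=1$ and $n\asymp d^{3/2}$ we obtain only the correct order.

For the same model, Theorem 3 and Corollary 1 optimise over *all* ladders. The reversible scheme makes asymptotically the most round trips per sweep when

$$\epsilon_k\sim 2/\sqrt{v(\beta_k)},$$

and the 0.234 rule falls short of this by a factor of order at least $\sqrt d$. Per RWM step, its best ladders have order $d^{5/6}$ temperatures, and the 0.234 rule loses at least a constant factor. Section 4 gives a diffusion limit, in the sense of finite-dimensional distributions, and transfers the bounds to Monte Carlo variance in a simple multimodal model.

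**1.1. A Gaussian Example.** Let the target be standard normal. To cross the ladder, a replica must change its log-density by order $d$. Swaps do not change it, and an RWM step changes it by order one. One therefore expects a crossing to take at least order $d^2$ sweeps, however the temperatures are placed. Extra temperatures then add replicas without slowing them, until $n^2$ is comparable with $d^2$.

The results below confirm this. With the best proposal scale, $v(\beta)\sim1.65\,d^2/\beta^2$. The reversible scheme does best per sweep with about $0.64\,d\log(1/\bar\beta)$ temperatures, whereas the 0.234 rule uses about $0.42\sqrt d\,\log(1/\bar\beta)$.

## 2. Round Trips without Resetting

Tag one replica. Let $k$ be its level, and put $\sigma=+1$ if $k$ has the current parity and $\sigma=-1$ otherwise. Then $(k,\sigma,\mathbf x)$ is a Markov chain with kernel $ST$, where $S$ performs step 1 and $T$ performs steps 2 and 3. Both kernels are reversible for counting measure times $\Pi$. Inner products of functions of $(k,\sigma,\mathbf x)$ refer to this measure, and those of functions of $\mathbf x$ refer to $\Pi$.

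A successful swap of the tag exchanges $(k,+)$ and $(k+1,-)$. The tag is idle on the sets $\partial_0=\{(0,-)\}$ and $\partial_n=\{(n,+)\}$, whose indicators we denote by $1_0$ and $1_n$. As in [24], a round trip is a passage from $\partial_0$ to $\partial_n$ and back.

**2.1. Two Variational Principles.** For a self-adjoint contraction $A$, use the spectral theorem to define

$$D_A(F)=\Big\langle F,\frac{1-A}{1+A}F\Big\rangle,\qquad V_A(F)=\Big\langle F,\frac{1+A}{1-A}F\Big\rangle,$$

with values in $[0,\infty]$. In particular $v(\beta)=V_{P_\beta}(g_d-\mathbb E^\beta g_d)$.

**Lemma 1.** *Let $S,T$ be any self-adjoint contractions, and suppose that $Y=\frac12(1+S)e+STY$. Put $\kappa=\langle e,(1+T)Y\rangle$. Then for all $F$ and $J$,*

$$2\langle F,e\rangle-D_S(F)-D_T(F)\;\le\;\kappa\;\le\;V_S(e-J)+V_T(J).\tag{2}$$

*If $\|T\|\le\zeta<1$, the outer terms differ by at least $\frac14(1-\zeta)\|F+J-2Y\|^2$.*

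*Proof.* We may assume that the forms involved are finite. Put $Y'=e/2+TY$, $F_*=(1+T)Y$ and $J_*=(1-T)Y$. Then $F_*=(1+S)Y'$ and $e-J_*=(1-S)Y'$. The associated bilinear forms satisfy

$$D_A(F,(1+A)X)=\langle F,(1-A)X\rangle,\qquad V_A(J,(1-A)X)=\langle J,(1+A)X\rangle .$$

Expanding about $F_*$ and $J_*$, the left side of (2) therefore equals $\kappa-(D_S+D_T)(F-F_*)$, and the right side equals $\kappa+(V_S+V_T)(J-J_*)$. For the last claim, note that $F_*+J_*=2Y$, and that $D_T$ and $V_T$ both dominate $\frac12(1-\zeta)\|\cdot\|^2$. ∎

Let $S_0=(1-1_0-1_n)S$, and define

$$\mathcal D(F)=D_{S_0}(F-1_n)+D_T(F),\qquad \mathcal V(J)=V_{S_0}(J)+V_T(J).$$

On $\partial_0\cup\partial_n$, both $S_0$-forms are just the squared norm. Write $P=\bigotimes_kP_{\beta_k}$, and split a function as $F(k,\sigma,\cdot)=F_k^{\rm e}+\sigma F_k^{\rm o}$. The kernel $T$ acts as $P$ on the even part and as $-\theta P$ on the odd part. Hence

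$$D_T(F)=2\sum_k\big[D_P(F_k^{\rm e})+V_{\theta P}(F_k^{\rm o})\big],\qquad V_T(J)=2\sum_k\big[V_P(J_k^{\rm e})+D_{\theta P}(J_k^{\rm o})\big].\tag{3}$$

Call $F$ *blind* if it depends only on the tagged value and on the unordered collection of the other values. Such an $F$ is unchanged by swaps, so

$$\mathcal D(F)=2\sum_kD_P(F_k)+\mathbb EF_0^2+\mathbb E(1-F_n)^2,\qquad F_k=F(k,\pm,\cdot).\tag{4}$$

**Lemma 2.** *For every $F$, and every $J$ with $\langle J,1_n\rangle=1$, we have $1/\mathcal D(F)\le R\le\mathcal V(J)$. If $F$ is blind, then*

$$R\ge2(1-\theta)(n+1)+1/\mathcal D(F).\tag{5}$$

*Proof.* Let $Y$ be the probability that the first visit to $\partial_0\cup\partial_n$, at a time $\ge0$, is to $\partial_n$. Then $Y=1_n+S_0TY$.

Count each crossing at its last visit to $\partial_0$. There are $n+1$ replicas and the reference measure has mass $2(n+1)$, so $1/R=\frac12\langle1_0,TY\rangle$. Invariance of this measure under $S$ and $T$ gives $\langle1_0+1_n,TY\rangle=1$. Thus Lemma 1 applies to $S_0$ and $T$, with $e=2\cdot1_n$ and $\kappa=4-4/R$. Substituting $2F$ and $2J/\mathcal V(J)$ in (2) gives the first claim.

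For (5) with $\theta=0$, let

$$\hat z=(k+1_{\{\sigma=+\}})/(n+1).$$

This function is unchanged by swaps and equals $1_n$ on $\partial_0\cup\partial_n$. By (3),

$$\mathcal D\big(t\hat z+(1-t)F\big)=\frac{t^2}{2(n+1)}+(1-t)^2\mathcal D(F).$$

Minimising over $t$ proves (5). ∎

We also record how a swap acts. If $\mathbf x'$ is $\mathbf x$ with entries $k$ and $k+1$ exchanged, the states $(k,+,\mathbf x)$ and $(k+1,-,\mathbf x')$ form a two-state chain with weights $1:w_k$. Its non-constant eigenvector is $(1,-1/w_k)$, with eigenvalue $-(w_k\wedge w_k^{-1})$. After integration over $\mathbf x$, the $V$-form of this eigenvector and the $D$-form of a function with jump $|1-w_k|$ are both equal to

$$s_k:=\mathbb E|1-1/w_k|=\mathbb E\,w_k|1-w_k|\le2r_k+\mathbb E(w_k-1)^2.\tag{6}$$

**2.2. A Bound for General Targets.**

**Theorem 1.** *Suppose that each $P_{\beta_k}$ is positive semidefinite with spectral gap at least $1/\tau$. Suppose that $\pi_\beta$ exists and $\mathrm{Var}^\beta(g_d)\le B^2$ for $\beta\in[\bar\beta-4/B,\,1+4/B]$. Put $\ell=B\max_k\epsilon_k$. Let $m$ be an integer such that $1\le m\le1/\ell$ and $B|\epsilon_k-\epsilon_{k-1}|\le\ell/m$ for all $k$. Then, for a universal constant $C$,*

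$$R\le2+2(1-\theta)(n+1)+2\Lambda+\tfrac12\sum_{k=1}^n\epsilon_{k-1}^2v(\beta_k)+Cn\ell^2\Big(m+\frac\tau m\Big).$$

A moving replica pushes each replica that it passes out of equilibrium. If the trial function $J$ repaired each such disturbance at once, the friction term would double. We instead let the disturbance fade over a wake of about $2m$ levels.

*Proof.* For $\mathbf c\in\mathbb R^{n+1}$, let $L_{\mathbf c}$ be the density of $\bigotimes_j\pi_{\beta_j+c_j}$ with respect to $\Pi$. On the convex set where $B\max|c_j|\le1$ and $B^2|\mathbf c|^2\le2$, we claim that

$$\|L_{\mathbf c}-L_{\mathbf c'}\|^2\le CB^2|\mathbf c-\mathbf c'|^2.\tag{7}$$

Indeed, the derivative of $L_{\mathbf c}$ in a direction $\mathbf t$ is $L_{\mathbf c}\sum_jt_j\big(g_d(\mathbf x_j)-\mathbb E^{\beta_j+c_j}g_d\big)$. The log normalising constant has second derivative at most $B^2$, so $L_{\mathbf c}^2\le e^{B^2|\mathbf c|^2}L_{2\mathbf c}$. Under $L_{2\mathbf c}\Pi$, the sum has variance at most $B^2|\mathbf t|^2$ and mean at most $B^2|\mathbf c||\mathbf t|$ in absolute value. This proves (7).

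Define $\mathbf c^k$ by

$$c^k_j=-\epsilon_{k-1}\Big(1-\frac{\lceil(k-j)/2\rceil}m\Big)_+\quad(j<k),\qquad c_j^k=0\quad(j\ge k).$$

Let $\tilde{\mathbf c}^0=0$. Obtain $\tilde{\mathbf c}^{k+1}$ from $\mathbf c^k$ by setting entries $k$ and $k+1$ equal to $-\epsilon_k$ and $\epsilon_k$, so that $L_{\tilde{\mathbf c}^{k+1}}=w_kL_{\mathbf c^k}$. All these vectors satisfy $B^2|\mathbf c|^2\le2m\ell^2\le2$. Take

$$J(k,+,\cdot)=L_{\mathbf c^k},\qquad J(k,-,\cdot)=-L_{\tilde{\mathbf c}^k}.\tag{8}$$

Then $\langle J,1_n\rangle=1$. We bound the three parts of $\mathcal V(J)$.

*Swaps.* The entries of $\mathbf c^k$ agree on each other pair proposed together with $(k,k+1)$. So $L_{\mathbf c^k}$ is unchanged by those swaps, and (6) and (7) give

$$V_{S_0}(J)=1+\|L_{\mathbf c^n}\|^2+\sum_{k<n}s_k\|L_{\mathbf c^k}\|^2\le2+2\Lambda+Cnm\ell^2.$$

*Odd part.* Each $J_k^{\rm o}$ has mean one and variance at most $Cm\ell^2$. Since $P\ge0$, it follows that $D_{\theta P}(J_k^{\rm o})\le1-\theta+Cm\ell^2$.

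*Even part.* We have $J_0^{\rm e}=0$. For $k\ge1$, write $L_{\tilde{\mathbf c}^k}=l\,L_{\mathbf c'}$, where $l=(d\pi_{\beta_{k-1}}/d\pi_{\beta_k})(\mathbf x_k)$ and $\mathbf c'$ is supported on $j<k$. Then

$$-2J_k^{\rm e}=(l-1)+X,\qquad X=(l-1)(L_{\mathbf c'}-1)+L_{\mathbf c'}-L_{\mathbf c^k}.$$

Since $\mathbb E[X\mid\mathbf x_k]=0$, the two summands lie in orthogonal $P$-invariant subspaces. The vector $\mathbf c'-\mathbf c^k$ has at most $2m$ non-zero entries, each of size at most $2\ell/(Bm)$. So (7) gives

$$\|X\|^2\le C(m\ell^4+\ell^2/m)\le C\ell^2/m.$$

Next, $\bar g=g_d(\mathbf x_k)-\mathbb E^{\beta_k}g_d$ satisfies $\mathbb Ee^{t\bar g/B}\le e^{t^2/2}$ for $|t|\le4$. Taylor's theorem then gives $\|l-1-\epsilon_{k-1}\bar g\|\le C\ell^2$. Finally, $V_P\le2\tau\|\cdot\|^2$ on centred functions. Therefore

$$2V_P(J_k^{\rm e})\le\tfrac12\epsilon_{k-1}^2v(\beta_k)+C\tau\ell^3+C\tau\ell^2/m.$$

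Since $\ell\le1/m$, the theorem follows from (3) and Lemma 2. ∎

## 3. Optimal Temperature Spacings

From now on we make the following assumption.

**(A)** The target has the product form $g_d(\mathbf x)=\sum_{i=1}^dg(x_i)$ on $\mathbb R^d$. The function $g$ is smooth, each of its derivatives of order at least two is bounded, and $\limsup_{|x|\to\infty}\mathrm{sign}(x)g'(x)<0$. The kernel $P_\beta$ is one RWM step with proposal $N(\mathbf x,s(\beta)^2d^{-1}I_d)$, where $s$ is smooth and positive.

This allows multimodal components, such as the normal mixture in Section 3.3 of [3]. Below, $d$ is large, and constants $c,C>0$ may depend on $g$, $s$, $\bar\beta$ and any other fixed smooth functions involved.

Expectations $\mathbb E^\beta$ of functions of one variable refer to the density proportional to $e^{\beta g}$. Put $\mathcal Gh=h''+\beta g'h'$ and $M=\mathbb E^\beta g$. Let $h_0$ be the solution of $-\mathcal Gh_0=g-M$ given by

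$$h_0'(x)=e^{-\beta g(x)}\int_x^\infty(g-M)e^{\beta g},\qquad h_0(0)=0.$$

Define

$$I=\mathrm{Var}^\beta g,\qquad K=\mathbb E^\beta g'^2,\qquad H=\mathbb E^\beta h_0'^2,\qquad u=\tfrac12s\beta\sqrt K.$$

Integration by parts gives $\mathrm{Cov}^\beta(h_0,g)=H$ and $\mathbb E^\beta h_0'g'=I$, so $HK\ge I^2$. With $\Phi$ and $\phi$ the standard normal distribution function and density, put

$$a=2\Phi(-u),\qquad b=2\big[(1+u^2)\Phi(-u)-u\phi(u)\big],$$

$$\nu(\beta)=\frac{\beta^2}{u^2}\Big(\frac{HK-I^2}a+\frac{I^2}b\Big).\tag{9}$$

Here $a$ is the limiting acceptance rate of RWM [18].

**3.1. The Within-Temperature Chain.** For lower bounds on $R$, we need a statistic that reveals a replica's temperature while moving as slowly as possible. Let $\Delta$ denote the increment over one stationary step of $P_\beta$. Write $O_*(\cdot)$ for a bound that holds in every $L^p$, $p<\infty$.

**Lemma 3.** *Under (A), the following hold uniformly in $\beta\in[\bar\beta,1]$.*

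*(a) $P_\beta$ is positive semidefinite, with spectral gap at least $c/d$.*

*(b) $v(\beta)=d^2\nu(\beta)(1+O(d^{-2/5}))$.*

*(c) There is a statistic $\hat\beta(\mathbf x)$, not depending on $\beta$, such that if $\Psi'$ and $\Psi''$ are bounded, then $G=\Psi(\hat\beta)$ satisfies*

$$G-\Psi(\beta)=O_*(d^{-1/2}),\qquad\Delta G=O_*(d^{-1}),\qquad\|(1-P_\beta)G\|=O(d^{-3/2}),$$

$$\mathbb E(\Delta G)^2=\frac{4\Psi'(\beta)^2}{d^2\nu(\beta)}+O(d^{-12/5}).$$

*Proof.* (a) RWM with Gaussian proposals is positive semidefinite [4, Lemma 3.1]. By (A),

$$g(x+t)-g(x)\le C-ct\qquad(x,t\ge0),\tag{10}$$

and similarly on the left. So the one-dimensional Cheeger constant, which is the infimum of the density divided by the smaller tail, is bounded below. Taking products loses at most a factor $2\sqrt6$ [6].

Write the proposal as $\mathbf x+sZ/\sqrt d$. With probability at least $1/4$, we have $\nabla g_d\cdot Z\ge0$ and $|Z|^2\le2d$. Since $g''$ is bounded, the acceptance probability from every point is therefore at least some $a_0>0$. By [1], the total variation distance between $P_\beta(\mathbf x,\cdot)$ and $P_\beta(\mathbf y,\cdot)$ exceeds that between the proposals by at most $1-a_0$. It is thus at most $1-a_0/2$ when $|\mathbf x-\mathbf y|\le c/\sqrt d$. Together with the isoperimetric bound, this gives conductance at least $c/\sqrt d$ [1, Corollary 16]. Cheeger's inequality proves (a).

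(b) Let $\mathcal P$ be the class of functions smooth in $(\beta,x)$ whose derivatives all grow at most polynomially in $x$. By (10), $h_0\in\mathcal P$. Write $[h]=d^{-1}\sum_ih(x_i)$. For $h\in\mathcal P$, moment inequalities for independent sums give

$$[h]-\mathbb E^\beta h=O_*(d^{-1/2}),\qquad\Delta[h]=O_*(d^{-1}).\tag{11}$$

We claim that

$$\big\|d(P_\beta-1)[h]-[\mathcal Ah]\big\|=O(d^{-9/10}),\qquad \mathcal Ah=\frac{s^2}2\Big(a\,\mathcal Gh-(a-b)\frac{\mathbb E^\beta h'g'}K\,\mathcal Gg\Big).\tag{12}$$

It suffices to consider those $\mathbf x$ for which $\max|x_i|\le\log^2d$ and $[h'']$, $[\mathcal Gh]$, $[\mathcal Gg]$, $[g'^2]$ are within a small fixed distance of their means. The remaining set has probability smaller than any power of $1/d$, and is handled by Hölder's inequality. Fix such an $\mathbf x$. In the next estimates, sizes refer to conditional $L^p$ norms and ignore powers of $\log d$.

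Let $U$ and $W$ be the proposed increments of $d[h]$ and $\beta d[g]$, and let $\alpha(w)=1\wedge e^w$. We must compute $\mathbb E\,U\alpha(W)$. Taylor expansion gives $U=U_0+Q_U+O(1/d)$, where

$$U_0=\frac s{\sqrt d}\sum_ih'(x_i)Z_i+\frac{s^2}2[h''],\qquad Q_U=\frac{s^2}{2d}\sum_ih''(x_i)(Z_i^2-1)=O(d^{-1/2}).$$

The cubic term is $O(1/d)$ because it is centred. Likewise $W=W_0+Q_W+O(1/d)$. As $\alpha$ is bounded and Lipschitz, the $O(1/d)$ terms may be dropped.

Now linearise in $Q_U$ and $Q_W$. The error is at most

$$|Q_UQ_W|+|U_0|\big(Q_W^2+|Q_W|1_{\{|W_0|\le|Q_W|\}}\big).$$

Since $W_0$ has a bounded density, this has mean $O(d^{-1+\eta})$ for every $\eta>0$. The linear terms have mean $O(1/d)$. To see this, note that $(U_0,W_0)$ depends only on a projection of $Z$ of rank at most two, and that the conditional means of $Q_U$ and $Q_W$ given this projection are $O(1/d)$.

For the main term, Gaussian integration by parts gives

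$$\mathbb E\,U_0\alpha(W_0)=\tfrac12s^2\big(2\alpha_1[\mathcal Gh]+(\alpha_0-2\alpha_1)[h'']\big),$$

where $\alpha_0=\mathbb E\alpha(W_0)$ and $\alpha_1=\mathbb E\alpha'(W_0)$. With $t=\frac12\beta s^2[\mathcal Gg]$ and $\tilde u=\frac12s\beta[g'^2]^{1/2}$, we have $W_0\sim N(t-2\tilde u^2,4\tilde u^2)$. Hence

$$\alpha_1=e^t\,\Phi\big(-\tilde u-t/(2\tilde u)\big),\qquad\alpha_0-\alpha_1=\Phi\big(-\tilde u+t/(2\tilde u)\big).$$

Now let $\mathbf x$ vary, and expand about $(t,\tilde u)=(0,u)$ using (11). This gives

$$2\alpha_1=a+O_*(d^{-1/2}),\qquad\alpha_0-2\alpha_1=t\big(\phi(u)/u-\Phi(-u)\big)+O_*(d^{-1}).$$

Since $\mathbb E^\beta h''=-\beta\,\mathbb E^\beta h'g'$ and $a-b=2u\phi(u)-2u^2\Phi(-u)$, this proves (12).

Take

$$h=\frac2{s^2}\Big(\frac{h_0}a+\Big(\frac1b-\frac1a\Big)\frac IK\,g\Big).$$

Substitution shows that $-\mathcal Ah=g-M$ and $\mathrm{Cov}^\beta(h,g)=\nu/2$. Put $\bar g=d[g-M]$. By (12), $\bar g$ differs from $d^2(1-P_\beta)[h]$ by a centred function of norm $O(d^{1/10})$. Using (a),

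$$v=2\langle\bar g,(1-P_\beta)^{-1}\bar g\rangle-dI=d^2\nu+O(d^{8/5}).$$

(c) Let $\psi_\beta=2(h-\mathbb E^\beta h)/\nu$. Then $\mathrm{Cov}^\beta(\psi_\beta,g)=1$, so differentiating $\mathbb E^\beta\psi_\beta=0$ gives $\mathbb E^\beta\partial_\beta\psi_\beta=-1$.

Let $\tilde\beta$ minimise $|M(\cdot)-[g]|$ over $[\bar\beta,1]$. It is a Lipschitz function of $[g]$, because $M'=I>0$. Define

$$\hat\beta=\tilde\beta+[\psi_{\tilde\beta}].$$

Expanding in $\tilde\beta-\beta$ gives

$$\hat\beta=\beta+[\psi_\beta]+(\tilde\beta-\beta)\big(1+[\partial_\beta\psi_\beta]\big)+\tfrac12(\tilde\beta-\beta)^2[\partial_\beta^2\psi_\beta]+O_*(d^{-3/2}).$$

By (11) and stationarity, $G-\Psi(\beta)=O_*(d^{-1/2})$ and

$$\Delta G=\Psi'(\beta)\Delta[\psi_\beta]+O_*(d^{-3/2}).$$

By (12), $(1-P_\beta)[\psi_\beta]=2[g-M]/(d\nu)+O(d^{-19/10})$ in $L^2$. The remaining claims follow, using $\mathbb E(\Delta[\psi_\beta])^2=2\langle[\psi_\beta],(1-P_\beta)[\psi_\beta]\rangle$. ∎

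We shall apply (c) through two spectral inequalities, valid for any positive semidefinite reversible kernel:

$$D_P(G)\le\tfrac14\mathbb E(\Delta G)^2+\tfrac12\|(1-P)G\|^2,\qquad D_P(G)\le\tfrac12\mathbb E(\Delta G)^2.\tag{13}$$

**3.2. Main Result.** A *smooth ladder* has $\beta_k=\gamma(k/n)$, for a fixed smooth bijection $\gamma:[0,1]\to[\bar\beta,1]$ with $\gamma'<0$. Put

$$\mathcal F=\frac{d^2}{2n}\int_0^1\nu(\gamma(z))\,\gamma'(z)^2\,dz.$$

**Theorem 2.** *Assume (A), take a smooth ladder, and let $d\to\infty$ with $n/\sqrt d\to\infty$. For the reversible scheme,*

$$R\sim2n+\mathcal F.$$

*For the non-reversible scheme, if $n/d^{3/2}$ tends to $0$ or $\infty$, then*

$$R\sim2\sqrt{d/\pi}\int_{\bar\beta}^1\sqrt{I(\beta)}\,d\beta+\mathcal F.$$

*Without the last condition, the right side is still an asymptotic upper bound for $R$, and has the same order as $R$.*

*Proof.* Apply Theorem 1 with $B\asymp\sqrt d$, $\tau\asymp d$, $\ell\asymp\sqrt d/n$ and $m\to\infty$ slowly. The error term is $o(d^2/n)$, and the friction is asymptotic to $\mathcal F$ by Lemma 3(b). The central limit theorem gives

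$$r_k=\tfrac12\epsilon_k\mathbb E|g_d(\mathbf x_k)-g_d(\mathbf x_{k+1})|+O(\ell^2)\sim\epsilon_k\sqrt{dI(\beta_k)/\pi},$$

uniformly in $k$. This proves the upper bounds.

Next take the blind function $F=\Psi(\hat\beta(\mathbf x_k))$, where $\Psi=0$ near $1$ and $\Psi=1$ near $\bar\beta$. By Lemma 3(c), the boundary terms in (4) are smaller than any power of $1/d$. By (13),

$$\mathcal D(F)\le\frac{2n}{d^2}\Big(\int_0^1\frac{(\Psi\circ\gamma)'^2}{\nu(\gamma)\gamma'^2}\,dz+o(1)\Big).$$

The infimum of this integral over such $\Psi$ is $1/\int\nu(\gamma)\gamma'^2$. So (5) gives

$$R\ge2(1-\theta)n+(1-o(1))\mathcal F.\tag{14}$$

This settles the reversible case.

For $\theta=1$, we also use the function $F$ defined by

$$(2+2\Lambda)F=1+2\sum_{j<k}r_j-1_{\{\sigma=+,\,k<n\}}\big(|1-w_k|-2r_k\big).$$

The right side jumps by $|1-w_k|$ across the $k$th swap. Its last term is centred, with squared norm $O(\ell^2)$ by (7). Thus (3) and (6) give

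$$(2+2\Lambda)^2\mathcal D(F)\le2+2\Lambda+C\tau n\ell^2,$$

and hence $R\ge2\Lambda-C\mathcal F$. Since $\Lambda\asymp\sqrt d$ and $\mathcal F\asymp d^2/n$, this bound and (14) give the remaining claims. ∎

**3.3. Optimising over All Ladders.** Define the *friction length*

$$\mathcal L=d\int_{\bar\beta}^1\sqrt{\nu(\beta)}\,d\beta.$$

The *friction ladder* is the smooth ladder with $\sqrt{\nu(\gamma)}\,\gamma'$ constant. It has $\mathcal F=\mathcal L^2/(2n)$. The next theorem covers irregular and coarse ladders too, and locates a correction of relative order $\sqrt d/n$ caused by interaction between replicas.

**Theorem 3.** *Assume (A). For all large $d$, and for every $n$ and every ladder,*

$$R\ge2(1-\theta)(n+1)+\frac{\mathcal L^2}{2(n+1)}\Big(1+c\min\Big\{1,\frac{\sqrt d}n\Big\}-Cd^{-2/5}\Big).\tag{15}$$

*If each sweep uses $r$ RWM steps per level, for any $r\ge1$, the same lower bound holds for $rR$. Conversely, with $r=1$ and $n\ge C\sqrt d$, the friction ladder satisfies*

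$$R\le2(1-\theta)n+C\sqrt d+\frac{\mathcal L^2}{2n}\Big(1+C\frac{\sqrt d}n+Cd^{-2/5}\Big).\tag{16}$$

*Proof.* Pinsker's inequality gives $r_k^2\le\frac12\mathbb E(-\log w_k)\le Cd\epsilon_k^2$. So for every ladder,

$$\Lambda\le C\sqrt d.\tag{17}$$

Now (16) follows from Lemma 3 and Theorem 1 with $m=\lfloor1/\ell\rfloor$.

For (15) we construct a blind function. Let $\Psi(\beta)=\int_\beta^1\sqrt\nu$, extended smoothly to $\mathbb R$ with bounded derivatives. For a small constant $\delta$, put

$$y_k=\delta\sqrt d\,\Psi(\hat\beta(\mathbf x_k)),\qquad\mu_k=\delta\sqrt d\,\Psi(\beta_k),\qquad\Gamma=\delta^2/d.$$

Then $\mu_0=0$, $\mu_n\asymp\delta\sqrt d$ and $\Gamma/\mu_n^2=\mathcal L^{-2}$. By Lemma 3(c), with constants independent of $\delta$,

$$y_k-\mu_k=O_*(\delta),\qquad\Delta y_k=O_*(\sqrt\Gamma),$$

$$\mathbb E(\Delta y_k)^2=4\Gamma(1+O(d^{-2/5})),\qquad\|(1-P)y_k\|^2\le C\Gamma/d.$$

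Let $q=d^{1/10}$. Choose a smooth $\Theta$ with $\Theta(0)=0$, $0\le\Theta'\le1$ and $|\Theta''|\le C$, such that $\Theta'=0$ outside $[q,\mu_n-q]$ and $\Theta'=1$ on the *bulk* $[q+1,\mu_n-q-1]$. Then $\Theta(\mu_n)\ge\mu_n-2q-2$. Taylor's theorem gives $\|(1-P)\Theta(y_k)\|^2\le C\Gamma/d$.

Measure the local density of the ladder by

$$N(t)=\sum_j\frac1{1+(t-\mu_j)^2},\qquad p_k=\frac1{N(\mu_k)}\le1,\qquad Q=\sum_kp_k.$$

We have $|N'|\le N$ and $\int N=\pi(n+1)$. The inequality $1+(t+t')^2\le2(1+t^2)(1+t'^2)$ gives

$$1/N(t)\le2p_k\big(1+(t-\mu_k)^2\big).\tag{18}$$

Also, the levels with $\mu_k$ in any one unit interval contribute at most 2 to $Q$.

Both functions $F$ below are bounded by $C(1+\mu_n^2)$, because $N\ge(n+1)/(1+\mu_n^2)$ on $[0,\mu_n]$. They equal 0 when $y_k\le q$ and 1 when $y_k\ge\mu_n-q$. Their boundary terms in (4) are therefore smaller than any power of $1/d$, and we omit them.

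*Case 1: $Q\le c_0\mu_n$, for a small constant $c_0$.* Take $F=\Xi(y_k)/\Xi(\mu_n)$, where $\Xi(t)=\int_0^t\Theta'N^{-1/2}$. Jensen's inequality gives $\Xi(\mu_n)^2\ge c\mu_n^3/(n+1)$. By (13) and (18), $D_P(\Xi(y_k))\le C\Gamma p_k$. Hence

$$\mathcal D(F)\le C\frac Q{\mu_n}\frac{n+1}{\mathcal L^2}\le\frac{n+1}{\mathcal L^2}$$

if $c_0$ is small enough. Now (5) gives (15).

*Case 2: $Q>c_0\mu_n$.* Put $\chi=\Theta'/N$, $\omega(t)=te^{-t^2}$ and $\omega_j(t)=\mathbb E\,\omega(t-y_j)$. For a small constant $\kappa>0$, define

$$\tilde F_k=\Theta(y_k)+\kappa\,\chi(y_k)\sum_{j=0}^n\big(\omega(y_k-y_j)-\omega_j(y_k)\big),\qquad F=\tilde F/\Theta(\mu_n).$$

This function is blind, because the sum runs over all levels. Separating the term $j=k$ gives

$$\tilde F_k=(\Theta-\kappa\eta_k)(y_k)+\kappa\sum_{j\ne k}\xi_{kj},$$

where $\eta_k=\chi\omega_k$ and $\xi_{kj}=\chi(y_k)(\omega(y_k-y_j)-\omega_j(y_k))$. Each $\xi_{kj}$ depends only on $(\mathbf x_k,\mathbf x_j)$ and is centred in $\mathbf x_j$. The summands thus lie in mutually orthogonal $P$-invariant subspaces, and their $D_P$-forms add.

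For the same reason, $D_P(\xi_{kj})\le D_P\big(\chi(y_k)\omega(y_k-y_j)\big)$. By (18), the gradient of $(t,t')\mapsto\chi(t)\omega(t-t')$ has norm at most

$$Cp_k\,\frac{(1+(t-\mu_k)^2)^2\,(1+(t'-\mu_j)^2)}{1+(\mu_k-\mu_j)^2}.$$

So (13) and Hölder's inequality give

$$\sum_{j\ne k}D_P(\xi_{kj})\le C\Gamma p_k^2N(\mu_k)=C\Gamma p_k.$$

Similarly $\mathbb E(\Delta\eta_k(y_k))^2\le C\Gamma p_k^2$. Applying (13) to the first summand, we obtain

$$D_P(\tilde F_k)\le\Gamma(1+Cd^{-2/5})-\tfrac12\kappa\,\mathbb E\big[\Delta\Theta(y_k)\,\Delta\eta_k(y_k)\big]+C\kappa^2\Gamma p_k.\tag{19}$$

The expectation in (19) is always $O(\Gamma p_k)$. Suppose that $\mu_k$ is in the bulk. Since $\omega(0)=0$ and $\omega'(0)=1$, both $\Theta'(t)$ and $\eta_k'(t)/p_k$ then equal

$$1+O\big((\delta+|t-\mu_k|)(1+(t-\mu_k)^2)\big).$$

The expectation is therefore $p_k\big(\mathbb E(\Delta y_k)^2+O(\delta\Gamma)\big)$. Fix $\delta$ so small that this is at least $2\Gamma p_k$.

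Levels outside the bulk contribute only $O(q)=o(\mu_n)$ to $Q$. Summing (19), and fixing $\kappa$ small, gives

$$\sum_kD_P(\tilde F_k)\le\Gamma\big((n+1)(1+Cd^{-2/5})-\tfrac12\kappa Q\big).$$

Consequently

$$\mathcal D(F)\le\frac{2(n+1)}{\mathcal L^2}\Big(1+Cd^{-2/5}-c\frac{\sqrt d}n\Big),$$

and (5) again gives (15).

Finally, $\tanh(rt)\le r\tanh t$ for $t\ge0$ implies that $D_{P^r}\le rD_P$. Using $r$ steps per sweep thus multiplies (4) by at most $r$. ∎

The number of sweeps per round trip is $R$, and the number of RWM steps per round trip is $(n+1)R$. Infima below are over all $n$ and all ladders.

**Corollary 1.** *Assume (A), and let $d\to\infty$.*

*(a) For the reversible scheme, $\inf R\sim2\mathcal L$. Any asymptotically optimal sequence of ladders has $n\sim\mathcal L/2$. The friction ladder of this size, which has $\epsilon_k\sim2/\sqrt{v(\beta_k)}$, is asymptotically optimal.*

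*(b) For both schemes, $\inf\,(n+1)R\sim\mathcal L^2/2$. For the reversible scheme,*

$$\inf\,(n+1)R-\tfrac12\mathcal L^2\asymp d^{5/3},$$

*and any ladders within $O(d^{5/3})$ of the infimum have $n\asymp d^{5/6}$.*

*(c) For either scheme, suppose that the mean swap rejection rate $\Lambda/n$ stays bounded away from zero. Then, for some $c'>0$ and all large $d$, we have $R\ge c'd^{3/2}$ and $(n+1)R\ge(1+c')\mathcal L^2/2$.*

*Proof.* For (a), use Theorem 3 and minimise $2n+\mathcal L^2/(2n)$.

For (b), take $n=\lceil d^{5/6}\rceil$ in (16) to get $(n+1)R\le\mathcal L^2/2+Cd^{5/3}$. In the other direction, (15) gives

$$(n+1)R-\tfrac12\mathcal L^2\ge2(1-\theta)n^2+c\min\{d^2,d^{5/2}/n\}-Cd^{8/5}.$$

Since $8/5<5/3$, all the claims in (b) follow.

In (c), (17) forces $n=O(\sqrt d)$, and we apply (15). ∎

By (17), the mean rejection rates at the two reversible optima are $O(d^{-1/2})$ and $O(d^{-1/3})$. The statement about $r$ in Theorem 3 shows that approximating the reset assumption by taking many RWM steps between swaps cannot improve on $\mathcal L^2/2$ to first order.

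**3.4. Joint Optimal Scalings.** The optimal costs depend on the proposal scale only through $\mathcal L$, so $u$ should minimise (9) at each $\beta$. The functions $u^2a$ and $u^2b$ are log-concave, since $a=2\mathbb P(Z>u)$ and $b=2\mathbb E(Z-u)_+^2$ for a standard normal $Z$. Numerically, their maximisers are $u\doteq1.191$ and $u\doteq0.925$, and the minimiser of (9) lies between these. The optimal *within-temperature* acceptance rate therefore lies between 0.234 and 0.355. It equals 0.355 for Gaussian targets, for which $HK=I^2$.

The best shape of the ladder also changes. Equal rejection rates on a fine smooth ladder make $\sqrt{I(\gamma)}\,\gamma'$ constant. By the Cauchy–Schwarz inequality, this minimises $\mathcal F$ only if $\nu/I$ is constant, that is, only if the limiting autocorrelation time of the log-density does not depend on $\beta$.

**3.5. Relation to Previous Literature.** Under the reset assumption, Roberts and Rosenthal [19] proved a diffusion limit for simulated tempering. Syed et al. [24] weakened the assumption to independence of successive log-density values. They obtained exact round trip rates, which for fine ladders and large $\Lambda$ reduce to the first two terms of (1). With product targets and resetting, [20] finds an optimal acceptance rate of 0.387 for the non-reversible scheme, and a 42% gain over the reversible one. By Corollary 1, with RWM moves that rate is suboptimal too, and the two schemes have the same optimal cost in RWM steps to first order.

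Spectral gap bounds such as [12, 21, 23, 25] allow genuine within-temperature dynamics. They are lower bounds on the gap, whereas identifying an optimum requires the matching estimates proved here.

Physicists have long observed that slow local relaxation limits round trips, and have designed tuning methods accordingly [5, 11, 15]. Up to normalisation, $v$ is the thermodynamic friction of Sivak and Crooks [22]. Lindahl, Lidmar and Hess [13] proposed such a metric for allocating effort in extended ensembles. The idea of this metric is theirs. Our contribution is to prove its role, with constants, for the interacting replicas of MCMCMC. An RWM acceptance rate near 0.35 also arises in the study of the transient phase in [10].

Lemma 1 is a duality identity of Prager–Synge type [17]. That alternating two reversible kernels retains features of reversibility is known from the variance orderings in [2, 14]. A Dirichlet principle for general non-reversible chains is given in [8].

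## 4. Long-Run Behaviour

**4.1. The Inverse-Temperature Process.** Let $k_t$ be the level of a uniformly chosen replica after $t$ sweeps, in stationarity. This process is not Markovian, but it has a Markovian limit on the time scale $d^2$.

**Theorem 4.** *Assume (A), and take a smooth ladder with $n/\sqrt d\to\infty$. Suppose either that $\theta=0$ and $n/d\to\lambda\in[0,\infty)$, or that $\theta=1$ and $n=o(d^{3/2})$, in which case put $\lambda=0$. Let*

$$\rho(z)=2\lambda^2+\tfrac12\nu(\gamma(z))\gamma'(z)^2.$$

*Then the finite-dimensional distributions of $k_{\lfloor d^2t\rfloor}/n$ converge to those of the stationary reflecting diffusion on $[0,1]$ with generator $\Xi\mapsto(\Xi'/\rho)'$.*

*Proof.* Smooth functions $\Xi$ with $\Xi'(0)=\Xi'(1)=0$ form a core for this generator in $L^2[0,1]$. Fix one, and put

$$\varphi=\Xi-(\Xi'/\rho)',\qquad E=\int\Xi\varphi=\int(\Xi^2+\Xi'^2/\rho).$$

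We apply Lemma 1 to $S$ and $\zeta T$, with

$$\zeta=1-d^{-2},\qquad e=\frac{\varphi(\hat z)}{2d^2},\qquad Y=\sum_{t\ge0}(\zeta ST)^te.$$

Its hypothesis holds because $Se=e$. The spectral theorem and the subadditivity of $\tanh$ give

$$D_{\zeta T}\le D_T+\frac{1-\zeta}{1+\zeta}\|\cdot\|^2,\qquad V_{\zeta T}\le V_T+\frac{1-\zeta}{1+\zeta}\|\cdot\|^2.\tag{20}$$

For the left side of (2), write $\Xi=\Xi_1+\Psi\circ\gamma$, where $\Xi_1(z)=2\lambda^2\int_0^z\Xi'/\rho$. Take $F=\Xi_1(\hat z)+\Psi(\hat\beta(\mathbf x_k))$. Then $D_S(F)=0$ and $\|F-\Xi(\hat z)\|^2=o(n)$. By (3), (13) and Lemma 3(c),

$$D_T(F)\le\frac n{d^2}\Big(\int\Xi'^2/\rho+o(1)\Big).$$

Also $2\langle F,e\rangle=(2n/d^2)(E+o(1))$. By (20), the left side of (2) is at least $(n/d^2)(E-o(1))$.

For the right side, let $J^0$ be the function (8), with $m\to\infty$ slowly. Take

$$J=e+j(\hat z)J^0,\qquad j=\frac n{d^2}\,\frac{\Xi'}\rho.$$

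Since $j(0)=j(1)=0$ and $s_k=O(\ell)$, we have

$$V_S(e-J)\le C(n/d^2)^2\sqrt d=o(n/d^2).$$

Also $\|J\|^2=o(n)$. Let $\bar J$ be the average of $J$ over $\sigma$ and $\mathbf x$. At level $k$ it equals

$$\frac{\varphi+(\Xi'/\rho)'+o(1)}{2d^2}=\frac{\Xi(k/n)+o(1)}{2d^2}.$$

Hence $V_{\zeta T}(\bar J)=(n/d^2)(\int\Xi^2+o(1))$.

The remainder $J-\bar J$ lies in the orthogonal $T$-invariant subspace. The two values of $j(\hat z)$ at one level differ by only $O(d^{-2})$. So the level-by-level estimates in the proof of Theorem 1 give

$$V_T(J-\bar J)\le\sum_{k\ge1}j(k/n)^2\big(2(1-\theta)+\tfrac12\epsilon_{k-1}^2v(\beta_k)\big)+o\Big(\frac n{d^2}\Big)=\frac n{d^2}\Big(\int\Xi'^2/\rho+o(1)\Big).$$

By (20), the right side of (2) is at most $(n/d^2)(E+o(1))$.

The last assertion of Lemma 1 now gives $\|2Y-\Xi(\hat z)\|^2=o(n)$. Thus $2Y\to\Xi$ in $L^2$ of the stationary probability measure, and

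$$d^2(ST-1)(2Y)=\big(2Y-\varphi(\hat z)\big)/\zeta\;\to\;(\Xi'/\rho)'.$$

Convergence of generators on a core implies convergence of the contraction semigroups [7, Chapter 1, Theorem 6.5]. The Markov property of $(k,\sigma,\mathbf x)$ then gives the finite-dimensional distributions. ∎

**4.2. Monte Carlo Error.** The bounds also govern estimation error in a multimodal model similar to those in Section 5.3 of [3]. Let the target consist of finitely many separated, congruent copies of $\pi_1$. Each replica then carries a uniformly distributed mode label. Suppose that this label is redrawn when the replica is idle at the hot end, and never changes otherwise.

Record a fixed non-constant function of the label whenever the cold chain is idle, which happens in half of the sweeps. Let IAT be the asymptotic variance per recorded value, divided by the variance for independent sampling.

**Proposition 1.** *In this model, Theorems 1–3 and Corollary 1 remain true with $R$ replaced by $1+\mathrm{IAT}$, their hypotheses being imposed on a single mode.*

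*Proof.* Two recorded values are uncorrelated unless they come from the same replica with no visit to $\partial_n$ in between. So $\mathrm{IAT}=2\mathbb E\mathcal N-1$, where $\mathcal N$ counts the visits to $\partial_0$ before hitting $\partial_n$, from a stationary start in $\partial_0$ and including time zero.

Apply Lemma 1 to $(1-1_n)S$ and $\zeta T$, with $e=1_0$. Then $\kappa=2\langle1_0,Y\rangle-1$, which increases to IAT as $\zeta\uparrow1$. By (20), we may pass to this limit in (2).

The function (8) equals $-1$ on $\partial_0$, so substituting $-J$ gives $\mathrm{IAT}\le\mathcal V(J)-1$. Each $F$ used for a lower bound is unchanged by swaps on $\partial_0$. Substituting $t(1-F)$ gives

$$1+\mathrm{IAT}\ge2t-t^2\mathcal D(F)+\big(t\langle F,1_0\rangle-1\big)^2.$$

Taking $t=1/\mathcal D(F)$ shows that $1+\mathrm{IAT}\ge1/\mathcal D(F)$. These are the only two bounds on $R$ that the proofs used. ∎

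## 5. Discussion and Future Work

For smooth product targets with RWM moves, the friction term in (1) changes both the optimal number of temperatures and the metric in which they should be equally spaced. The quantity $v(\beta)$ is an ordinary MCMC asymptotic variance, so it can be estimated from runs at fixed temperatures.

**5.1. Other Targets and Kernels.** Theorem 1 needs no product structure. The matching lower bound on the friction needs a statistic with the properties in Lemma 3(c), which we have constructed only under (A). It would be useful to have one for spin systems away from criticality, and for gradient-based kernels.

**5.2. Remaining Constants.** We have not computed the constant in $n\asymp d^{5/6}$, or the exact factor by which the 0.234 ladder exceeds the optimal number of RWM steps. For the non-reversible scheme, the exact rate in the window $n\asymp d^{3/2}$ remains open, as does the order of the $n$ that minimises $(n+1)R$.
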